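# A Necessary and Sufficient Condition for Convergence of Bregman's Balancing Method and Its Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bregman's method for entropy optimization under marginal constraints on a general probability space, with the constraint relaxation of De Pierro and Iusem. The data are strictly positive densities and may be inconsistent. For two marginals, we assume that the reference measure is absolutely continuous with respect to the product of its marginals, and that the relaxation parameters form a convergent, nonsummable sequence in $(0,1]$. We prove that the iterates at the ends of the cycles converge in $L^1$ if and only if an associated maximum likelihood problem has a solution. No entropy is assumed finite. The limit cycle is identified, and its midpoint is a maximum likelihood solution independent of the parameters. In particular, in this setting Sinkhorn's algorithm converges exactly when the constraints have a solution. For any number of marginals and nonsummable, square summable parameters in $(0,1)$, the likelihood tends to its optimal value. The iterates then converge if some maximum likelihood solution has finite entropy and marginals bounded by multiples of the data.

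**Key Words.** Entropy optimization, Bregman projections, underrelaxation, inconsistent constraints, iterative proportional fitting, Sinkhorn's algorithm.

## 1. Introduction

Let $(\Omega,\mathcal F,R)$ be a probability space, and let $E_i$ be the conditional expectation with respect to a sub-$\sigma$-algebra $\mathcal G_i$, $1\le i\le m$. A *density* is a nonnegative function with $R$-integral one. Our subject is the problem

$$\min\ f(x)=\int x\ln x\,dR, \tag{1a}$$
$$\text{s.t. } E_ix=b_i,\qquad 1\le i\le m, \tag{1b}$$

where $x$ is a density and each $b_i$ is a $\mathcal G_i$-measurable density with $b_i>0$ almost everywhere. In image reconstruction, the $b_i$ are $m$ views of an object. We speak of the *transportation case* when $m=2$, $\Omega=\Omega_1\times\Omega_2$ is a product of measurable spaces, $\mathcal G_i$ is generated by the $i$th coordinate, and

$$R\ll R_1\otimes R_2, \tag{2}$$

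where $R_1,R_2$ are the marginals of $R$. Condition (2) holds whenever $R$ has a density with respect to a product of $\sigma$-finite measures. That density may vanish on an arbitrary measurable set.

Bregman's method (Ref. 1) fits the marginals one at a time. For problem (1) it is also known as balancing, iterative proportional fitting, or Sinkhorn's algorithm. De Pierro and Iusem (Ref. 2) introduced a relaxation in which each right-hand side is replaced by a convex combination of itself and the current value of the left-hand side. Their theorem concerns consistent problems in finite dimension, and its proof rests on a feasible point at finite Bregman distance from the iterates. We ask what the method does when no such point exists. This happens when measured data contradict each other. In infinite dimension it also happens when every feasible point has $f=\infty$.

For consistent data and finite $\Omega$, convergence of the unrelaxed method is classical (Refs. 1 and 3). In the continuous transportation case, Rüschendorf (Ref. 4) proved convergence under regularity conditions. For $dR\propto e^{-c}\,d(\mu\otimes\nu)$, with $\mu,\nu$ the prescribed marginals, Nutz and Wiesel (Ref. 5) obtained convergence in total variation when $c\ge0$ is continuous and has a finite exponential moment. A recent preprint (Ref. 6) treats integrable costs. In all these results, (1) has a finite value. Ghosal, Nutz, and Bernton (Ref. 7) gave a meaning to solutions of infinite value for continuous costs. For more general constraints under additional hypotheses, see Ref. 8.

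For inconsistent data and finite matrices, the even and odd unrelaxed iterates converge, and the limits have a block structure (Refs. 9–13). Ref. 9 also proves convergence of the divergence values on general spaces. Vanishing relaxation parameters lead Kaczmarz's method to a least-squares solution (Ref. 14). For finite $\Omega$, the relaxed step studied here coincides with Vomlel's convex-combination fitting step (Ref. 15). It is also a special case of the row-action maximum likelihood algorithm of Browne and De Pierro (Ref. 16).

Our main result, Theorem 4.1, settles the transportation case. Call a density a *maximum likelihood solution* if it minimizes

$$\Phi(x)=\sum_{i=1}^m\int b_i\ln(b_i/E_ix)\,dR. \tag{3}$$

Let the relaxation parameters $\alpha_k\in(0,1]$ have infinite sum and limit $\alpha\in[0,1]$. We show that the marginals always approach a cycle in $L^1$. If a maximum likelihood solution exists, then the even and odd iterates converge in $L^1$ to

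$$\Bigl(1-\frac{\alpha}{2-\alpha}\,\theta\Bigr)x^*\qquad\text{and}\qquad\Bigl(1+\frac{\alpha}{2-\alpha}\,\theta\Bigr)x^*,$$

respectively. Here $x^*$ is a distinguished maximum likelihood solution and $\theta$ is a function measuring the inconsistency. Neither depends on the parameters. If no maximum likelihood solution exists, the iterates have no weak cluster point in $L^1$.

In particular, Sinkhorn's algorithm converges in total variation for every pair of marginals and every finite measurable cost that is bounded below. An example is the quadratic cost with one Gaussian and one Cauchy marginal, for which every feasible point has $f=\infty$.

Section 2 studies the minimization of (3), and Section 3 defines the algorithm. Section 4 treats two marginals. Section 5 treats any number of arbitrary $\sigma$-algebras with vanishing parameters, where our proof of convergence of the iterates needs further hypotheses. Section 6 lists what remains open.

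From now on, integrals are taken with respect to $R$ unless another measure is shown, and $\|\cdot\|$ is the norm of $L^1(R)$. Relations between functions hold almost everywhere. For densities, $D(x,y)=\int x\ln(x/y)$ is the Bregman distance of $f$.

## 2. Maximum Likelihood Solutions and Their Multipliers

Let $W$ be the set of $m$-tuples $w$ such that $w_i\geq0$ is $\mathcal G_i$-measurable and $\sum_iw_i\le m$. Put

$$\Psi(w)=\sum_i\int b_i\ln w_i .$$

On the tuples with $0\le w_i\le C$, the function $\Psi$ is concave and, by Fatou's lemma, upper semicontinuous in $L^2$. It is therefore weakly upper semicontinuous there. Since $W$ is weakly compact and $\Psi(1,\dots,1)=0$, the maximum of $\Psi$ on $W$ is finite and attained. The maximizer has positive components, and it is unique by strict concavity. From now on $w$ denotes this maximizer, and

$$p_i=b_i/w_i,\qquad s=m-\sum_iw_i\ge0 .$$

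**Proposition 2.1.** For a density $x$, put $h_i=E_ix/p_i$. Then

$$\sum_i\int b_i(h_i-1)=-\int xs, \tag{4}$$
$$\Phi(x)=\Psi(w)+\int xs+\sum_i\int b_i(h_i-1-\ln h_i). \tag{5}$$

Moreover, $x$ is a maximum likelihood solution if and only if $E_ix=p_i$ for all $i$.

**Proof.** Since $\int b_ih_i=\int xw_i$, we have (4). Together with $\ln(b_i/E_ix)=\ln w_i-\ln h_i$, this gives (5). Hence $\Phi\ge\Psi(w)$, with equality if all $h_i=1$.

Conversely, let $x$ minimize $\Phi$. Then $\Phi(x)\le\Phi(m^{-1}\sum_i b_i)\le m\ln m$, so $E_ix>0$. Put $u_i=b_i/E_ix$. For any density $y$ and $0<t\le1/2$,

$$0\ge\frac{\Phi(x)-\Phi((1-t)x+ty)}t=\sum_i\int\frac{b_i}t\ln\Bigl(1+t\Bigl(\frac{E_iy}{E_ix}-1\Bigr)\Bigr).$$

Monotone convergence as $t\downarrow0$ gives $\int y\sum_iu_i\le m$. As $y$ is arbitrary, $u\in W$. Since $\Psi(u)=\Phi(x)\ge\Psi(w)$, we get $u=w$. □

When $m=2$, define

$$\theta_1=w_1-1,\qquad\theta_2=1-w_2,\qquad\text{so that}\quad-1<\theta_1\le\theta_2<1 .$$

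The level sets of these functions take the place of the blocks of Refs. 12 and 13.

**Proposition 2.2.** Let $m=2$.

(i) Let $\varphi\ge0$ be Lipschitz with compact support in $(-1,1)$. If $v_i$ is $\mathcal G_i$-measurable, $\int b_i|v_i|<\infty$, and $v_1+v_2\le0$, then
$$\sum_i\int p_i\varphi(\theta_i)v_i\le0 .$$

(ii) The functions $p_1,p_2$ are densities. The law of $\theta_1$ under $p_1R$ equals the law of $\theta_2$ under $p_2R$. This common law $\Lambda$ has mean zero.

**Proof.** (i) Truncation at $\pm M$ preserves $v_1+v_2\le0$, and $p_i\varphi(\theta_i)$ is bounded by a multiple of $b_i$. So we may assume $|v_i|\le M$. For small $t>0$, the map $(\theta,v)\mapsto\theta+t\varphi(\theta)v$ is nondecreasing in each variable on $(-1,1)\times[-M,M]$. Therefore

$$\theta_1+t\varphi(\theta_1)v_1\le\theta_2-t\varphi(\theta_2)v_2 .$$

Also, $w_i$ is bounded away from zero where $\varphi(\theta_i)\ne0$. It follows that the pair $w_i+t\varphi(\theta_i)v_i$ lies in $W$ for small $t$. The derivative of $\Psi$ along this path at $t=0$ is nonpositive, which is the claim.

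(ii) Apply (i) with $(v_1,v_2)=\pm(1,-1)$. The two image measures are finite on compact subsets of $(-1,1)$ and agree on every $\varphi$, so they coincide. Finally,

$$\int(1+\theta)\,d\Lambda=\int b_1=1,\qquad\int(1-\theta)\,d\Lambda=\int b_2=1 .$$

Thus $\Lambda$ has mass one and mean zero. □

## 3. The Relaxed Method for Marginal Constraints

Let $x$ be a positive density and $q$ a positive $\mathcal G_i$-measurable density. Every density $z$ with $E_iz=q$ satisfies

$$D(z,x)=D(z,\,xq/E_ix)+D(q,E_ix).$$

Thus $xq/E_ix$ is the Bregman projection of $x$ on the constraint $E_iz=q$. We use this formula even when the last term is infinite.

The relaxation of Ref. 2, in its version for equality constraints, takes $q=\alpha_kb_i+(1-\alpha_k)E_ix$. With cyclic control and one parameter $\alpha_k\in(0,1]$ per cycle, the algorithm is

$$x^0=1,\qquad x^{k,0}=x^k,\qquad x^{k+1}=x^{k,m}, \tag{6}$$
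$$x^{k,i}=x^{k,i-1}\Bigl(1-\alpha_k+\alpha_k\frac{b_i}{E_ix^{k,i-1}}\Bigr),\qquad1\le i\le m. \tag{7}$$

All iterates are positive densities. The choice $\alpha_k=1$ gives the unrelaxed method. We always assume that

$$T_n=\sum_{k<n}\alpha_k\longrightarrow\infty .$$

For a sequence $a^k$ of numbers or functions, we write $[a]_n=T_n^{-1}\sum_{k<n}\alpha_ka^k$.

We shall repeatedly use Scheffé's lemma: densities that converge in measure to a density converge to it in $L^1$.

## 4. Convergence Results for Two Marginals

In this section $m=2$ and $\alpha_k\to\alpha\in[0,1]$. Put

$$y^k=x^{k,1},\qquad\kappa=\alpha/(2-\alpha),$$

and note that $\alpha-(1-\alpha)\kappa=\kappa$. Propositions 4.1 and 4.2 establish convergence of the marginals for any two $\sigma$-algebras. Propositions 4.3–4.5 pass from marginals to densities in the transportation case.

**Proposition 4.1.** Along some subsequence, $E_iy^k\to(1+\kappa\theta_i)p_i$ in $L^1$ for $i=1,2$.

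**Proof.** *Step 1: a convexity inequality.* For $h>0$ and $0<a\le1$, define

$$\psi_a(h)=a^{-1}\ln(1-a+a/h),\qquad\psi_0(h)=1/h-1 .$$

Both $\psi_a(h)$ and

$$\psi_a'(h)=-\frac1{h((1-a)h+a)}$$

are jointly continuous on $[0,1]\times(0,\infty)$. Differentiating again shows that $\psi_a''(h)\ge(1+g)^{-3}$ whenever $g>0$ and $h\le1+g$. Hence, for all $g,h>0$,

$$\psi_a(h)\ge\psi_a(g)+\psi_a'(g)(h-g)+j(h,g),\qquad j(h,g)=\frac{\min\{(h-g)^2,1\}}{2(1+g)^3}. \tag{8}$$

We shall apply (8) to

$$h_1^k=\frac{E_1x^k}{b_1},\quad h_2^k=\frac{E_2y^k}{b_2},\qquad g_1=\frac{1-\kappa\theta_1}{1+\theta_1},\quad g_2=\frac{1+\kappa\theta_2}{1-\theta_2}.$$

We have $\int b_ih_i^k=1$, and $\int b_ig_i=1$ by Proposition 2.2(ii). Moreover,

$$(1-\alpha)g_1+\alpha=\frac{1+\kappa\theta_1}{1+\theta_1},\qquad(1-\alpha)g_2+\alpha=\frac{1-\kappa\theta_2}{1-\theta_2}. \tag{9}$$

Consequently

$$\psi_\alpha(g_1)=\ell(\theta_1),\qquad\psi_\alpha(g_2)=-\ell(\theta_2),\qquad\psi_\alpha'(g_i)=-\frac{w_i^2}{1-\kappa^2\theta_i^2}, \tag{10}$$

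where $\ell(\theta)=\alpha^{-1}\ln\frac{1+\kappa\theta}{1-\kappa\theta}$ if $\alpha>0$, and $\ell(\theta)=\theta$ if $\alpha=0$.

Fix a Lipschitz function $\chi:(-1,1)\to[0,1]$ with compact support, and let $\varphi(\theta)=(1-\kappa^2\theta^2)\chi(\theta)$. Where $\chi(\theta_i)>0$, the function $g_i$ takes values in a compact subset of $(0,\infty)$. For $g$ in that subset, the right side of (8) is bounded above by a constant $M\ge0$, uniformly in $a$ and $h$. So, where $\chi(\theta_i)>0$, inequality (8) at $(a,h,g)=(\alpha_k,h_i^k,g_i)$ remains true with its left side replaced by

$$v_i^k=\min\{\psi_{\alpha_k}(h_i^k),M\}.$$

*Step 2: an upper bound.* Concavity of the logarithm gives $\psi_a(h)\ge-\ln h$. Since $(\ln h)^2\le h$ for $h\ge1$, the sequence $v_i^k$ is bounded in $L^2(b_iR)$. By (7),

$$[v_1]_n+[v_2]_n\le T_n^{-1}\ln x^n\le x^n/T_n,$$

and the last function tends to zero in $L^1$.

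Let $(v_1,v_2)$ be a weak cluster point of $([v_1]_n,[v_2]_n)$ in $L^2(b_1R)\times L^2(b_2R)$. By Mazur's lemma, it is an almost everywhere limit of convex combinations of terms with indices tending to infinity. So $v_1+v_2\le0$, and Proposition 2.2(i) yields

$$\limsup_n\sum_i\int p_i\varphi(\theta_i)[v_i]_n\le0. \tag{11}$$

*Step 3: a lower bound.* Multiply the truncated form of (8) by $p_i\varphi(\theta_i)$, integrate, and sum over $i$. Replacing $\alpha_k$ by $\alpha$ on the right causes an error $o(1)$, because $\int b_ih_i^k=1$. The terms containing $\psi_\alpha(g_i)$ then cancel, by (10) and Proposition 2.2(ii). The linear terms become

$$-\sum_i\int b_iw_i\chi(\theta_i)(h_i^k-g_i).$$

Using $h_i^k\ge0$ and $j\le1$ to remove the cutoff, we obtain

$$\sum_i\int p_i\varphi(\theta_i)v_i^k\ge J^k-Q^k-\delta(\chi)-o(1), \tag{12}$$

where

$$J^k=\sum_i\int p_i(1-\kappa^2\theta_i^2)\,j(h_i^k,g_i),\qquad Q^k=\sum_i\int b_iw_i(h_i^k-g_i),$$
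$$\delta(\chi)=\sum_i\int(1-\chi(\theta_i))(p_i+b_iw_ig_i).$$

*Step 4: the terms $Q^k$.* Put $A_k=\int\theta_1x^k$, $B_k=\int\theta_2y^k$, and $V=\int\theta^2d\Lambda$. All these numbers lie in $[-1,1]$. Proposition 2.2(ii) gives

$$\int\theta_1b_1=V,\qquad\int\theta_2b_2=-V,\qquad Q^k=A_k-B_k+2\kappa V .$$

Integrating $\theta_1\le\theta_2$ against $y^k$ and against $x^{k+1}$, we get

$$(1-\alpha_k)A_k+\alpha_kV\le B_k,\qquad A_{k+1}\le(1-\alpha_k)B_k-\alpha_kV .$$

If $\alpha=0$, the first inequality gives $Q^k\le o(1)$. If $\alpha>0$, the sum of the two gives

$$(2-\alpha)Q^k\le A_k-A_{k+1}+o(1),$$

and in this case $[Q]_n$ differs from the arithmetic mean by $o(1)$. In both cases $\limsup_n[Q]_n\le0$.

Now (11) and (12) give $\limsup_n[J]_n\le\delta(\chi)$. Letting $\chi\uparrow1$ shows that $[J]_n\to0$. So $J^k\to0$ along a subsequence, and along it $h_i^k\to g_i$ in measure. By Scheffé's lemma, $E_1x^k\to b_1g_1$ and $E_2y^k\to b_2g_2$ in $L^1$ along that subsequence. Since $E_1y^k=(1-\alpha_k)E_1x^k+\alpha_kb_1$, the result follows from (9). □

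The $L^1$ error in the marginals is known to be monotone for unrelaxed matrix scaling (Ref. 11). The next proof uses a one-parameter family of such errors. This is possible because rescaling the data in (7) amounts to changing the relaxation parameters and multiplying the iterates by constants.

**Proposition 4.2.** For $i=1,2$, we have, in $L^1$,

$$E_ix^k\to(1-\kappa\theta_i)p_i,\qquad E_iy^k\to(1+\kappa\theta_i)p_i .$$

**Proof.** Fix $\tau\in(-1,1)$, and put $c_1=1+\tau$, $c_2=1-\tau$. For a density $x$ and a number $r>0$, define

$$d_i=E_ix/r-b_i/c_i,\qquad e(x,r)=\|d_1\|+\|d_2\| .$$

When a step with index $i$ and parameter $a$ takes $x$ to $x'$, replace $r$ by $r'=(1-a)r+ac_i$. With $\gamma=ac_i/r'\in(0,1]$, the new value of $d_i$ is $(1-\gamma)d_i$. The difference $x'/r'-x/r$ is $x$ times a $\mathcal G_i$-measurable function, so

$$\|x'/r'-x/r\|=\|E_ix'/r'-E_ix/r\|=\gamma\|d_i\| .$$

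The other term of $e$ increases by at most this amount. Hence $e(x',r')\le e(x,r)$.

Start with $r_0=1$, and let $r_k$ and $r_k'$ be the numbers accompanying $x^k$ and $y^k$. Then

$$r_{k+1}=(1-\alpha_k)^2r_k+\alpha_k(2-\alpha_k)\Bigl(1-\frac{\alpha_k\tau}{2-\alpha_k}\Bigr).$$

This is a convex combination, and $\sum\alpha_k=\infty$. Therefore $r_k\to1-\kappa\tau$ and $r_k'\to1+\kappa\tau$.

Let $\sigma_i=1$ where $\theta_i>\tau$, and $\sigma_i=-1$ elsewhere. With $e^*=\int\sigma_1b_1/c_1-\int\sigma_2b_2/c_2$, we have the identity

$$e(x,r)=e^*+\frac1r\int(\sigma_2-\sigma_1)x+2\int(\sigma_1d_1)^++2\int(\sigma_2d_2)^-. \tag{13}$$

The last three terms are nonnegative, since $\sigma_1\le\sigma_2$.

Evaluate (13) at $(y^k,r_k')$ along the subsequence of Proposition 4.1. The first integral tends to zero by Proposition 2.2(ii). Also,

$$d_1\to\frac{(1-\kappa)(\tau-\theta_1)}{c_1(1+\kappa\tau)}\,p_1,\qquad d_2\to\frac{(1+\kappa)(\theta_2-\tau)}{c_2(1+\kappa\tau)}\,p_2$$

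in $L^1$, so the other two integrals tend to zero. By monotonicity, $e\to e^*$ along the whole sequence of steps. Thus the last two integrals in (13) tend to zero for both $(x^k,r_k)$ and $(y^k,r_k')$.

Let $z^k$ stand for $x^k$ with the lower sign below, or for $y^k$ with the upper sign. Put

$$\lambda_1(\tau)=\frac{1\pm\kappa\tau}{1+\tau},\qquad\lambda_2(\tau)=\frac{1\pm\kappa\tau}{1-\tau}.$$

Apply the preceding conclusion to two values $\tau<\tau'$. On $\{\tau<\theta_i\le\tau'\}$, the distance from $E_iz^k/b_i$ to the interval with endpoints $\lambda_i(\tau),\lambda_i(\tau')$ tends to zero in measure. Taking fine partitions of compact subintervals of $(-1,1)$, we conclude that $E_iz^k/b_i\to\lambda_i(\theta_i)$ in measure. The function $b_i\lambda_i(\theta_i)=(1\pm\kappa\theta_i)p_i$ is a density, so Scheffé's lemma completes the proof. □

We now turn to the transportation case.

**Definition 4.1.** A *scaling* is a density of the form $e^{F-G}$, where $F$ and $G$ are real measurable functions of the first and second coordinate, respectively.

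Every iterate of (6)–(7) is a scaling. In Propositions 4.3–4.5 we assume the following:

(H) Condition (2) holds; $q_1,q_2$ are positive densities; some density $y$ satisfies $E_iy=q_i$ for $i=1,2$; and $z^n=e^{F_n-G_n}$ are scalings with
$$\epsilon_n=\|E_1z^n-q_1\|+\|E_2z^n-q_2\|\to0 .$$

Stability with respect to the marginals was used to prove convergence in Ref. 5, under integral bounds on $F_n$ and $G_n$. No such bounds are available here. We replace them by the fact that the values of $F_n$ gather in a bounded number of intervals of bounded length.

**Proposition 4.3.** Assume (H), and let $\delta>0$. There exist $N$ and $L$ such that, for every large $n$, some union $S_n$ of at most $N$ intervals of length $4L$ satisfies

$$\int_{\{F_n\notin S_n\}}q_1\le\delta .$$

**Proof.** Let $P=(q_1R_1)\otimes(q_2R_2)$. By (2), $yR\ll P$. Choose $\eta>0$ such that $P(Z)\le3\eta$ implies $\int_Zy\le\delta/2$.

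Let $\Gamma_n$ be the law of $G_n$ under $q_2R$. For $L>0$, put

$$\zeta(t)=\int\max\Bigl\{-1,\min\Bigl\{1,\frac{t-u}L\Bigr\}\Bigr\}\,d\Gamma_n(u),\qquad\xi=\zeta(F_n)-\zeta(G_n).$$

The function $\zeta$ is nondecreasing, bounded by one in absolute value, and $1/L$-Lipschitz. So $|\xi|\le2$, and $\xi$ lies between $0$ and $L^{-1}\ln z^n$. Comparing marginals and using $z\ln z\ge-1$, we get

$$\int\xi y\ge\int\xi z^n-\epsilon_n\ge-1/L-\epsilon_n .$$

On the other hand,

$$\int\xi^+y\le L^{-1/2}+2\int_{\{\ln z^n>\sqrt L\}}y .$$

The set in the last integral has $R$-measure at most $e^{-\sqrt L}$. Hence this bound tends to zero as $L\to\infty$, uniformly in $n$. Since $|\xi|=2\xi^+-\xi$, we can fix $L$ so that $\int|\xi|y\le\eta\delta/2$ for all large $n$. Then

$$\int_{\{|\xi|>\eta\}}y\le\delta/2. \tag{14}$$

Call $t\in\mathbb R$ *heavy* if $\Gamma_n([t-L,t+L])>\eta$. For $t'\ge t+L$, the definition of $\zeta$ gives

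$$\zeta(t')-\zeta(t)\ge\Gamma_n([t+L,t']),$$

and a symmetric inequality holds for $t'\le t-L$. So, if $t$ is not heavy, the interval $\{t':|\zeta(t')-\zeta(t)|\le\eta\}$ has $\Gamma_n$-measure at most $3\eta$. By Fubini's theorem,

$$P(F_n\text{ is not heavy and }|\xi|\le\eta)\le3\eta .$$

By (14) and the choice of $\eta$, the set where $F_n$ is not heavy has measure at most $\delta$ under $yR$, hence under $q_1R$.

Finally, a family of heavy points with mutual distances greater than $2L$ has at most $1/\eta$ members. Take a maximal such family, and let $S_n$ be the union of the closed intervals of radius $2L$ about its members. This set contains every heavy point. □

**Proposition 4.4.** Under (H), the sequence $z^n$ converges in $L^1$. Its limit is the only density in the $L^1$ closure of the scalings whose marginals are $q_1,q_2$.

**Proof.** Fix $\delta>0$ and take $N,L,S_n$ from Proposition 4.3. For large $n$ and $l$, put

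$$F=F_n-F_l,\qquad G=G_n-G_l,\qquad\Omega'=\{F_n\in S_n,\ F_l\in S_l\}.$$

Then $z^n/z^l=e^{F-G}$. Let $S$ be the set of points within distance one of $\{t-t':t\in S_n,\ t'\in S_l\}$. Its Lebesgue measure is at most $C=N^2(8L+2)$. Let $\zeta(t)$ be the Lebesgue measure of $S\cap(-\infty,t]$. Comparing marginals,

$$\int(\zeta(F)-\zeta(G))(z^n-z^l)\le C(\epsilon_n+\epsilon_l).$$

The integrand is nonnegative, because $\zeta$ is nondecreasing. On $\Omega'$,

$$|\zeta(F)-\zeta(G)|\ge\min\{|F-G|,1\}\ge\frac{|z^n-z^l|}{z^n+z^l}.$$

Apply the Cauchy–Schwarz inequality on $\Omega'$. On its complement, which belongs to $\mathcal G_1$, use Proposition 4.3. This gives

$$\|z^n-z^l\|\le\sqrt{2C(\epsilon_n+\epsilon_l)}+4\delta+\epsilon_n+\epsilon_l .$$

As $\delta$ is arbitrary, $z^n$ is a Cauchy sequence. Uniqueness follows by applying this conclusion to two interlaced sequences of scalings. □

**Proposition 4.5.** Under (H), the limit $z$ of $z^n$ satisfies $f(z)\le f(y)$ for every density $y$ with marginals $q_1,q_2$.

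**Proof.** We may assume $f(y)<\infty$. Fix $M,\delta>0$, take $S_n$ from Proposition 4.3, and put $Z_n=\{F_n\notin S_n\}$. Let $\zeta(t)$ be the Lebesgue measure of the set of points of $(-\infty,t]$ within distance $M$ of $S_n$. Then $0\le\zeta\le C=N(4L+2M)$.

The function $\xi=\zeta(F_n)-\zeta(G_n)$ lies between $0$ and $\ln z^n$. Outside $Z_n$ it satisfies $|\xi|\ge\min\{|\ln z^n|,M\}$. Therefore

$$\xi\ge\min\{\ln z^n,M\}-M\mathbf 1_{Z_n},\qquad e^\xi\le z^n+e^{-M}+\mathbf 1_{Z_n}.$$

We also have $\int\xi z^n\le\int\xi y+C\epsilon_n$ and Young's inequality $\xi y\le y\ln y-y+e^\xi$. Together these give

$$\int z^n\min\{\ln z^n,M\}\le f(y)+e^{-M}+R(Z_n)+M(\delta+\epsilon_n)+C\epsilon_n .$$

Since $q_1>0$ and $\int_{Z_n}q_1\le\delta$, the quantity $\limsup_nR(Z_n)$ tends to zero with $\delta$. Let $n\to\infty$, using Fatou's lemma. Then let $\delta\to0$, and finally $M\to\infty$. □

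These propositions combine into our main result.

**Theorem 4.1.** Assume that:

(a) problem (1) is in the transportation case, so that (2) holds, and $b_1,b_2>0$;

(b) $\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$, and $\alpha_k\to\alpha$.

Put $\kappa=\alpha/(2-\alpha)$. Then the following alternative holds.

(i) If a maximum likelihood solution exists, exactly one such solution $x^*$ lies in the $L^1$ closure of the scalings. We have $\theta_1=\theta_2$ on $\{x^*>0\}$, and
$$x^k\to(1-\kappa\theta_1)x^*,\qquad y^k\to(1+\kappa\theta_1)x^*\qquad\text{in }L^1 .$$
If $f$ is finite at some maximum likelihood solution, then $x^*$ is the unique minimizer of $f$ among these solutions.

(ii) If no maximum likelihood solution exists, neither $\{x^k\}$ nor $\{y^k\}$ has a weak cluster point in $L^1$.

**Proof.** (i) By Proposition 2.1, the maximum likelihood solutions are the densities with marginals $p_1,p_2$. Run (6)–(7) with the auxiliary parameters $1/(k+1)$. By Proposition 4.2, this produces scalings $z^n$ whose marginals tend to $p_1,p_2$. Proposition 4.4 gives $z^n\to x^*$ and the uniqueness of $x^*$. The assertion about $f$ follows from Proposition 4.5 and strict convexity.

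By Proposition 2.2(ii), $\int(\theta_2-\theta_1)x^*=0$. Hence $\theta_1=\theta_2$ where $x^*>0$. It follows that $(1\pm\kappa\theta_1)x^*$ is a density with the positive marginals $(1\pm\kappa\theta_i)p_i$. It is the limit of the scalings obtained by normalizing $(1\pm\kappa\theta_1)z^n$. Propositions 4.2 and 4.4 now identify the limits of $x^k$ and $y^k$.

(ii) By Proposition 4.2, a weak cluster point $z$ would be a density with marginals $(1\pm\kappa\theta_i)p_i$. Again $\int(\theta_2-\theta_1)z=0$, so $\theta_1=\theta_2$ where $z>0$. Then $z/(1\pm\kappa\theta_1)$ would have marginals $p_1,p_2$, and would be a maximum likelihood solution. □

**Corollary 4.1.** Under the hypotheses of Theorem 4.1, consider the full sequence $x^0,y^0,x^1,y^1,\dots$.

(i) If $\alpha>0$, and in particular for the unrelaxed method, it converges in $L^1$ if and only if some density satisfies (1b). The limit then satisfies (1b).

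(ii) If $\alpha=0$, it converges in $L^1$ if and only if a maximum likelihood solution exists. The limit is then $x^*$.

**Proof.** Part (ii) is immediate. For (i), a solution of (1b) minimizes $\Phi$. In that case $p_i=b_i$ and $\theta_i=0$, so the full sequence tends to the feasible point $x^*$. Conversely, a limit $z$ of the full sequence satisfies $E_iz=(1-\alpha)E_iz+\alpha b_i$, and so is feasible. □

If $dR\propto e^{-c}\,d(\mu\otimes\nu)$ with $c$ finite, measurable, and bounded below, then $\mu\otimes\nu\ll R$ is feasible. This proves the assertion about Sinkhorn's algorithm in Section 1.

**Observation 4.1.** Proposition 4.4 is false without (2). Let $\varrho$ be an irrational rotation of the circle. Let $R$ give mass $1/2$, uniformly, to each of the diagonal and the graph of $\varrho$. Let $F_n(t)$ be the least $j\ge0$ such that $\varrho^jt$ lies in a fixed arc of length $1/n$. Then $F_n-F_n\circ\varrho$ equals one off that arc and is nonpositive on it.

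After normalization, the functions $\exp(F_n(t_1)-F_n(t_2))$ therefore tend in $L^1$ to the density equal to $2/(1+e)$ on the diagonal and $2e/(1+e)$ on the graph. This density has the same marginals as the scaling $1$.

## 5. Strong Underrelaxation for Any Number of Marginals

In this section $m$ and the $\sigma$-algebras $\mathcal G_i$ are arbitrary, and no condition like (2) is imposed.

**Theorem 5.1.** Let $\alpha_k\in(0,1)$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.

(i) We have $\Phi(x^k)\to\inf\Phi=\Psi(w)$, and $E_ix^k\to p_i$ in measure for each $i$.

(ii) Suppose that some maximum likelihood solution $\hat x$ satisfies $f(\hat x)<\infty$ and $E_i\hat x\le C_0b_i$ for all $i$, with a constant $C_0$. Then $f$ has a unique minimizer $x^*$ among the maximum likelihood solutions, and $D(x^*,x^k)\to0$. In particular, $x^k\to x^*$ in $L^1$.

The hypothesis of (ii) always holds when $\Omega$ is finite. The proof relies on a property of constraint relaxation with small parameters: the marginals of the iterates stay above a fixed multiple of the data. Put

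$$u_i^k=b_i/E_ix^k,\qquad t^k=\sum_i(u_i^k-1).$$

Below, the terms $O(\cdot)$ are uniform in $k$ and on $\Omega$.

**Lemma 5.1.** For parameters as in Theorem 5.1, there are $k_1$ and $c>0$ such that, for $k\ge k_1$, we have $u_i^k\le1/c$ and

$$\ln(x^{k+1}/x^k)=\alpha_kt^k+O(\alpha_k^2). \tag{15}$$

**Proof.** Choose $k_0$ with $\alpha_k\le1/(2m)$ for $k\ge k_0$. Every factor in (7) is at least $1-\alpha_k$. So, for fixed $i$ and $k\ge k_0$, the ratio $H^k=E_ix^k/b_i$ satisfies

$$H^{k+1}\ge(1-\alpha_k)^m(H^k+\alpha_k)\ge(1-m\alpha_k)H^k+\alpha_k/2 .$$

With $c=\alpha_{k_0}/2$ and $k_1=k_0+1$, induction gives $H^k\ge c$ for $k\ge k_1$.

Within such a cycle, $x^{k,i-1}\ge x^k/2$. Hence all factors in (7) are $1+O(\alpha_k)$. It follows that $b_i/E_ix^{k,i-1}=u_i^k+O(\alpha_k)$, which gives (15). □

**Proof of Theorem 5.1.** (i) Note that $\int x^kt^k=0$. For $k\ge k_1$, the value $\Phi(x^k)=\Psi(u^k)$ is finite, and (15) gives

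$$\Phi(x^{k+1})-\Phi(x^k)=-\alpha_k\sum_i\int u_i^kx^kt^k+O(\alpha_k^2)=-\alpha_k\int x^k(t^k)^2+O(\alpha_k^2).$$

Since $\Phi\ge0$, the sequence $\Phi(x^k)$ converges.

Let $\bar u^n$ be the average of $u^k$ over $k_1\le k<n$ with weights $\alpha_k$. Summing (15),

$$\sum_i\bar u_i^n-m\le\frac{x^n/x^{k_1}+O(1)}{T_n-T_{k_1}} .$$

The right side tends to zero in $L^1(x^{k_1}R)$. By Mazur's lemma, every weak $L^2$ cluster point of the bounded sequence $\bar u^n$ lies in $W$. Concavity and weak upper semicontinuity of $\Psi$ give $\lim\Phi(x^k)\le\Psi(w)$. Both assertions now follow from (5).

(ii) The maximum likelihood solutions form a closed convex subset of $L^1$, and the sublevel sets of $f$ are weakly compact. So $x^*$ exists, and it is unique by strict convexity. Since each $p_i$ is now a density, (i) gives $E_ix^k\to p_i$ in $L^1$.

For each $K$, the function $\ln x^K$ is a sum of $\mathcal G_i$-measurable functions that are bounded below. Hence $\int y\ln x^K$ has the same value for all maximum likelihood solutions $y$. This value is finite, being at most $f(x^*)$ by Young's inequality. Writing $\Delta_K=D(x^*,x^K)$, we conclude that $\Delta_K<\infty$ and

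$$D(y,x^K)\ge\Delta_K\qquad\text{for every maximum likelihood solution }y. \tag{16}$$

Put

$$h_i^k=E_ix^k/p_i,\qquad\rho_k^2=\sum_i\int b_i\frac{(h_i^k-1)^2}{h_i^k}.$$

By (4),

$$\int x^*t^k=\sum_i\int b_i(1/h_i^k-1)=\rho_k^2+\int x^ks\ge\rho_k^2 .$$

So (15) gives $\Delta_{k+1}\le\Delta_k-\alpha_k\rho_k^2+O(\alpha_k^2)$ for $k\ge k_1$. Thus $\Delta_k$ has a limit $\Delta$, and $\sum_{k\ge k_1}\alpha_k\rho_k^2<\infty$.

We now adapt the subsequence argument of Boyle and Dykstra (Ref. 17). Since $\sum_{k\ge1}\alpha_k/T_k=\infty$, there is a subsequence along which $T_k\rho_k^2\to0$.

For $j\ge k_1$ we have $h_i^j=w_i/u_i^j\ge c/C_0$. Therefore $1/h_i^j-1$ is uniformly bounded, and its norm in $L^2(b_iR)$ is $O(\rho_j)$. Also,

$$\int_{\{h_i^k\le2\}}b_i(h_i^k-1)^2\le2\rho_k^2,\qquad\int_{\{h_i^k>2\}}b_i(h_i^k-1)\le2\rho_k^2 .$$

We have $t^j=\sum_iw_i(1/h_i^j-1)-s$ and $\int x^*s=0$. Hence, for $j,k\ge k_1$,

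$$\int(x^k-x^*)t^j\le\sum_i\int b_i(h_i^k-1)(1/h_i^j-1)\le C(\rho_j\rho_k+\rho_k^2).$$

Fix $K\ge k_1$, multiply by $\alpha_j$, and sum over $K\le j<k$. By (15) and the Cauchy–Schwarz inequality,

$$D(x^k,x^K)+\Delta_k-\Delta_K=\int(x^k-x^*)\ln\frac{x^k}{x^K}\le C'\Bigl(\sqrt{T_k\rho_k^2}+T_k\rho_k^2+\sum_{j\ge K}\alpha_j^2\Bigr),$$

where $C'$ does not depend on $k$ or $K$.

Along the chosen subsequence $D(x^k,x^K)$ is bounded, so this subsequence has a weak cluster point $y$ in $L^1$. Its marginals are the $p_i$. By (16) and weak lower semicontinuity,

$$\Delta_K\le D(y,x^K)\le\Delta_K-\Delta+C'\sum_{j\ge K}\alpha_j^2 .$$

Letting $K\to\infty$ gives $\Delta=0$. Convergence in $L^1$ follows from Pinsker's inequality. □

## 6. Final Remarks

Theorem 4.1 describes exactly what the relaxation of Ref. 2 does to an inconsistent transportation problem having a maximum likelihood solution. It leaves the midpoint of the limit cycle fixed and multiplies the diameter of the cycle by $\alpha/(2-\alpha)$. In particular, the average of two consecutive iterates converges to $x^*$ for every constant parameter in $(0,1]$.

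For three or more marginals, we have obtained only a sufficient condition for convergence of the iterates. The proof of Proposition 4.4 uses the fact that $(\zeta(F)-\zeta(G))(F-G)\ge0$ for nondecreasing $\zeta$, and this device does not extend to sums of three functions. We have not determined whether the two conditions on $\hat x$ in Theorem 5.1(ii) can be weakened.

Finally, our results concern equality constraints under cyclic control. Inequality constraints and almost cyclic control, both of which Ref. 2 allows in the consistent finite-dimensional case, are not covered here.
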